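\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}

\def\A{{\mathbf A}}\def\C{{\mathbf C}}\def\E{{\mathbf E}}\def\I{{\mathbf I}}
\def\M{{\mathbf M}}\def\P{{\mathbf P}}\def\Q{{\mathbf Q}}\def\R{{\mathbf R}}
\def\S{{\mathbf S}}\def\T{{\mathbf T}}\def\W{{\mathbf W}}\def\X{{\mathbf X}}
\def\Z{{\mathbf Z}}\def\0{{\mathbf 0}}
\def\b{{\mathbf b}}\def\g{{\mathbf g}}\def\h{{\mathbf h}}\def\n{{\mathbf n}}
\def\r{{\mathbf r}}\def\u{{\mathbf u}}\def\v{{\mathbf v}}\def\w{{\mathbf w}}
\def\y{{\mathbf y}}
\def\cD{{\mathcal D}}\def\cI{{\mathcal I}}\def\cJ{{\mathcal J}}\def\cO{{\mathcal O}}
\def\cS{{\mathcal S}}\def\cT{{\mathcal T}}\def\cU{{\mathcal U}}
\def\bDelta{{\boldsymbol\Delta}}\def\bPi{{\boldsymbol\Pi}}\def\bxi{{\boldsymbol\xi}}

\begin{document}

\title{Low-rank Graph Updates from an Eigenvector Dictionary without Sparsity or Coefficient Conditions}
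\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a graph varies slowly in time, the change in its adjacency matrix can be regularized by a rank penalty of weight $\eta$, whose proximal mapping must be evaluated many times.
Bagheri, Cheung, Eadie and Ortega evaluate it by orthogonal matching pursuit (OMP) over a dictionary built from the eigenvectors of the previous graph.
They prove optimality when the input is exactly sparse in the dictionary, the optimal rank equals the sparsity, and the coefficients obey dominance inequalities.
In this paper, we give guarantees for every symmetric input and every $\eta$.
Specifically, we replace the least-square step by a Rayleigh--Ritz step on the selected eigenvectors and at most $16$ further directions.
The output is always at least as good as the best linear combination of atoms, although finding that combination is NP-hard.
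It is therefore exactly optimal whenever an optimal update lies in the span of the dictionary.
If an optimal update lies at distance $\delta$ from the span, the excess objective is at most $24\sqrt{2\eta}\,\delta+34\delta^2$, regardless of graph size, rank and spectral gaps.
No deterministic method using a fixed number of matrix-vector products improves this order.
We also show that the original OMP algorithm needs neither the inequalities nor a sparse input.
\end{abstract}

\begin{IEEEkeywords}
Time-varying graphs, low-rank matrices, proximal mapping, orthogonal matching pursuit, arrowhead matrices
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Filters in \textit{graph signal processing} (GSP) \cite{ortega18} are built from a graph of pairwise similarities.
If the similarities drift, the graph must be re-estimated, often from few samples, and a prior on its change is needed.
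Common priors ask the change to be small in Frobenius norm \cite{kalofolias17} or sparse \cite{yamada19}.
Bagheri \textit{et al.} \cite{bagheri26} ask it to be \textit{low-rank}.
Given the previous adjacency matrix $\W^{(1)}\in\mathbb{R}^{N\times N}$ and a candidate $\M$ for the next one, the central step of their method minimizes
\begin{align}
f(\Z)=\tfrac12\|\Z-\M\|_F^2+\eta\,\Gamma(\Z-\W^{(1)}),
\label{eq:prox}
\end{align}
where $\Gamma$ is the rank and $\eta>0$.

An eigen-decomposition of $\M-\W^{(1)}$ solves \eqref{eq:prox}, but it must be repeated for each candidate.
To avoid this, \cite{bagheri26} runs \textit{orthogonal matching pursuit} (OMP) over a fixed dictionary of rank-1 matrices formed from the eigenvectors of $\W^{(1)}$.
Its main theorem \cite[Theorem~1]{bagheri26} gives optimality under three hypotheses: $\M-\W^{(1)}$ is exactly $K$-sparse in the dictionary, an optimal update has rank $K$, and the coefficients satisfy dominance inequalities.
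The first two already force the solution to be $\Z=\M$.
The theorem thus covers only inputs that the proximal mapping leaves unchanged.

In contrast, we analyze arbitrary symmetric inputs.
A method that outputs a combination of atoms can be optimal only if some optimal update lies in the span of the dictionary.
We show that, for a variant that we call \textit{Ritz OMP}, \textit{this necessary condition is sufficient}, and that the guarantee degrades continuously when the condition fails.

Compared to \cite[Theorem~1]{bagheri26}, we make the following improvements:
\begin{itemize}
\item The original Full OMP algorithm is optimal whenever an optimal update is $K$-sparse and has rank $K$. The input need not be sparse, and the coefficients are unrestricted (Theorem~\ref{thm:omp}).
\item On every input, Ritz OMP does at least as well as every combination of atoms. Its excess over the unrestricted optimum is at most $24\sqrt{2\eta}\,\delta+34\delta^2$, where $\delta$ is the distance from an optimal update to the span (Theorem~\ref{thm:main}, our main result). Both statements also hold for the truncated dictionary of Fast OMP.
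\item Leaving the span is necessary for such guarantees. Optimizing within the span is NP-hard, and its optimum can be three times the true one even as $\delta\to0$ (Theorem~\ref{thm:hard}).
\item The order $\sqrt{\eta}\,\delta+\delta^2$ is optimal among deterministic methods using a fixed number of matrix-vector products (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:related} reviews related work, and Section~\ref{sec:formulate} states the problem and the known guarantee.
Section~\ref{sec:algo} develops the algorithm.
Lower bounds appear in Section~\ref{sec:lower}, and Section~\ref{sec:conclude} concludes.
The longer proofs are in the appendices.

\section{Related Work}
\label{sec:related}

\subsection{Recovery Guarantees for OMP}

The closest work is \cite{bagheri26}, from which we take the problem and the dictionary.
Its proof adapts the coherence argument of Tropp \cite{tropp04}.
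General coherence conditions, including those for partly known supports \cite{herzet13}, say little here, because the dictionary has coherence $1/2$.
We observe instead that its triples of atoms become orthogonal blocks once one common atom is projected out.
After this observation, noiseless support recovery is the familiar orthogonal case of block OMP \cite{eldar10}.
The remaining difficulty is that \eqref{eq:prox} charges for rank, which can be far smaller than the number of blocks used.

\subsection{Subspace Methods for Low-Rank Approximation}

The ingredients of Ritz OMP are known.
Compressing a symmetric matrix to a subspace is the \textit{Rayleigh--Ritz} method, and adjoining a matrix-vector product to the subspace is a Lanczos step \cite{parlett98}.
Refitting over the whole selected subspace appears in greedy low-rank optimization \cite{shalev11}.
Selecting coordinates by their diagonal entries before an eigen-decomposition is used for sparse PCA in \cite{johnstone09}.
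Our contribution is a selection rule for which this combination provably matches the entire dictionary span.

Randomized Krylov methods \cite{musco15,bakshi22} approximate arbitrary matrices without a dictionary; see \cite{bakshi23,zhang26} for lower bounds.
Their number of products grows with the rank and the accuracy.
Our guarantee is complementary: it is deterministic and exact on a class of inputs, but it is useful only when the dictionary fits the optimal update.

\subsection{Structured Low-Rank Approximation}

Optimization within the span is a low-rank approximation problem with prescribed zeros, a class studied algebraically in \cite{kubjas20}.
For low-rank and bisparse matrices, \cite{foucart19} sidesteps a hard projection by allowing approximate projections into a larger set.
We also enlarge the output set, but lose nothing in the objective.
Our hardness proof encodes Subset Sum in the Schur complement of an arrowhead matrix, a device used by Ohsaka \cite{ohsaka22} for determinant maximization.
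Our query lower bound uses the resisting oracle of Nemirovski and Yudin \cite{nemirovski83}.

\section{Problem Formulation}
\label{sec:formulate}

\subsection{Definitions}

Denote by $\v_1,\ldots,\v_N$ orthonormal eigenvectors of the symmetric matrix $\W^{(1)}$, where $\v_1$ is the Perron vector.
Our guarantees use only their orthonormality.
We assume that $\M$ is symmetric.\footnote{Replacing a non-symmetric $\M$ by its symmetric part changes $f$ by a constant on symmetric matrices. The guarantees then hold relative to the best symmetric $\Z$.}
Define $\A\triangleq\M-\W^{(1)}$ and $\tau\triangleq\sqrt{2\eta}$.
In terms of the \textit{update} $\R=\Z-\W^{(1)}$, twice the objective is
\begin{align}
F(\R)\triangleq 2f(\Z)=\|\A-\R\|_F^2+\tau^2\,\Gamma(\R).
\end{align}
An \textit{optimal update} minimizes $F$ over $\mathbb{R}^{N\times N}$, and $F^*=2f^*$ is the minimum.
We write $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\Q^\perp=\I-\Q$ for an orthogonal projector $\Q$.

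\subsection{Eigenvector Dictionary}

For $i\ge2$, let $\g_i=(\v_1+\v_i)/\sqrt2$ and $\h_i=(\v_1-\v_i)/\sqrt2$.
The dictionary $\cD_B$ consists of $\v_1\v_1^\top$ and the \textit{triples} $(\v_i\v_i^\top,\g_i\g_i^\top,\h_i\h_i^\top)$ for $2\le i\le B$.
In \cite{bagheri26}, Full OMP uses $B=N$ and Fast OMP uses $B\ll N$.
A matrix is \textit{$K$-sparse with support $\cI$} if $|\cI|=K-1$ and it is a combination of $\v_1\v_1^\top$ and the triples indexed by $\cI$.
Its rank is then at most $K$.

Define $\X_i\triangleq\v_1\v_i^\top+\v_i\v_1^\top$. Then
\begin{align}
\g_i\g_i^\top+\h_i\h_i^\top&=\v_1\v_1^\top+\v_i\v_i^\top,\nonumber\\
\g_i\g_i^\top-\h_i\h_i^\top&=\X_i .
\label{eq:orth}
\end{align}
Denote by $\cS_B$ the linear space of all matrices
\begin{align}
\R=\beta\,\v_1\v_1^\top+\sum_{i=2}^N\left(x_i\v_i\v_i^\top+y_i\X_i\right)
\label{eq:arrow}
\end{align}
with $x_i=0$ for $i>B$.
In the eigenbasis these are \textit{arrowhead} matrices: they vanish outside the diagonal and the first row and column.
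By \eqref{eq:orth}, $\cS_N$ is the span of $\cD_N$.
For $B<N$, $\cS_B$ is larger than the span of $\cD_B$, which only strengthens our guarantees.

The corresponding entries of $\A$ are
\begin{align}
\alpha=\v_1^\top\A\v_1,\quad d_i=\v_i^\top\A\v_i,\quad z_i=\v_i^\top\A\v_1,
\end{align}
and we call $e_i\triangleq d_i^2+2z_i^2$ the \textit{energy} of index $i$.
The matrices $\v_i\v_i^\top$ and $\X_i$ are mutually orthogonal.
Hence the least-square fit of $\A$ on support $\cI$ and its error are
\begin{align}
\A_\cI&\triangleq\alpha\,\v_1\v_1^\top+\sum_{i\in\cI}\left(d_i\v_i\v_i^\top+z_i\X_i\right),\nonumber\\
\|\A-\A_\cI\|_F^2&=\|\A\|_F^2-\alpha^2-\sum_{i\in\cI}e_i .
\label{eq:LS}
\end{align}

\subsection{Full OMP and Its Known Guarantee}
\label{subsec:known}

Full OMP starts from $\A_\emptyset$.
Each step adds the unselected index of highest score to $\cI$ and refits, giving $\A_\cI$.
The \textit{sum rule} projects the residual successively on the three atoms of a triple, subtracting each projection, and adds the magnitudes of the three coefficients.
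The \textit{max rule}, which is the variant analyzed in \cite{bagheri26}, takes the largest magnitude among the three inner products with the residual.
Following \cite{bagheri26}, each triple is charged one unit of rank, so the algorithm tracks
\begin{align}
\tilde F(\cI)=\|\A-\A_\cI\|_F^2+\tau^2(1+|\cI|)\ \ge\ F(\A_\cI).
\label{eq:tracked}
\end{align}
It stops before the first step that would increase $\tilde F$.

Theorem~1 of \cite{bagheri26} states that the max rule finds an optimal update if $\A$ is $K$-sparse with support $\cI$, some optimal update has rank $K$, the coefficient of $\v_1\v_1^\top$ is non-zero, and the coefficients $(a_m,b_m,c_m)$ of each triple $m\in\cI$ satisfy one of
\begin{align}
|a_m|&>\tfrac12(|b_m|+|c_m|)+\tfrac14\Sigma,\nonumber\\
\max(|b_m|,|c_m|)&>\tfrac12|a_m|-\tfrac14(|b_m|+|c_m|)+\tfrac12\Sigma,
\label{eq:old}
\end{align}
where $\Sigma=\sum_{i\in\cI}(|b_i|+|c_i|)$.
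Under these hypotheses $F(\A)\le\tau^2K$, so the optimal update of rank $K$ has zero error and equals $\A$.

\section{Algorithm Development}
\label{sec:algo}

\subsection{Optimal Updates and Arrowhead Rank}

We begin with two lemmas that collect standard facts.
Denote by $H_\tau(\A)$ the matrix obtained from $\A$ by zeroing its eigenvalues of magnitude at most $\tau$.

\begin{lemma}
\label{lem:threshold}
\begin{enumerate}
\item[(a)] $H_\tau(\A)$ is an optimal update, and it remains one if any eigenvalues of magnitude exactly $\tau$ are kept.
\item[(b)] Let $\R$ be a symmetric optimal update, $\P$ the projector onto its range, and $\E=\A-\R$. Then $\P\E=\E\P=\0$, $\|\E\|_2\le\tau$, and the non-zero eigenvalues of $\R$ have magnitude at least $\tau$.
\item[(c)] If $\Q$ projects onto a subspace $\cU$, then $H_\tau(\Q\A\Q)$ minimizes $F$ over the symmetric matrices with range in $\cU$.
\item[(d)] Let $0<\gamma<1$, and suppose that each eigenvalue $\lambda$ of $\A$ has $\lambda^2\le(1-\gamma)\tau^2$ or $\lambda^2\ge\tau^2/(1-\gamma)$. Then $F(\R')-F^*\ge\gamma\|\R'-H_\tau(\A)\|_F^2$ for all $\R'$.
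\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the Eckart--Young theorem \cite{eckart36}, a best approximation of rank at most $r$ keeps the $r$ eigenvalues of largest magnitude.
Keeping $\lambda$ costs $\tau^2$ and saves $\lambda^2$.

(b) We have $\Gamma(\P\A)\le\Gamma(\R)$ and $\|\A-\R\|_F^2=\|\A-\P\A\|_F^2+\|\P\A-\R\|_F^2$.
Optimality gives $\R=\P\A$, so $\P\E=\0$, and $\E\P=\0$ by symmetry.
If $\E$ had an eigenvalue of magnitude above $\tau$, adding that component to $\R$ would lower $F$.
If $\R$ had a non-zero eigenvalue of magnitude below $\tau$, removing it would lower $F$.

(c) If $\R=\Q\R\Q$, then $\|\A-\R\|_F^2=\|\A-\Q\A\Q\|_F^2+\|\Q\A\Q-\R\|_F^2$. Apply (a) to $\Q\A\Q$.

(d) With $\R=H_\tau(\A)$ and $\E=\A-\R$,
\begin{align*}
F(\R')-F^*={}&\|\R'-\R\|_F^2-2\langle\E,\R'-\R\rangle\\
&+\tau^2\left(\Gamma(\R')-\Gamma(\R)\right).
\end{align*}
By (a), $\R$ stays optimal when $\E$ and $\tau^2$ are both divided by $1-\gamma$.
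So the right-hand side stays non-negative after this substitution.
Multiplying that inequality by $1-\gamma$ gives the claim.
\end{proof}

\begin{lemma}
\label{lem:rank}
Let $\R$ be as in \eqref{eq:arrow}, with \emph{diagonal support} $\cI=\{i\ge2: x_i\ne0\}$.
If $y_j\ne0$ for some $j\notin\cI$, then $\Gamma(\R)=|\cI|+2$.
Otherwise, $\Gamma(\R)=|\cI|$ if $\beta=\sum_{i\in\cI}y_i^2/x_i$, and $\Gamma(\R)=|\cI|+1$ if not.
\end{lemma}

\begin{proof}
In the eigenbasis, eliminate the invertible diagonal block indexed by $\cI$.
The Schur complement has corner entry $\beta-\sum_{i\in\cI}y_i^2/x_i$, entries $(y_j)_{j\notin\cI}$ in the rest of its first row and column, and zeros elsewhere.
Its rank is $2$, $0$ and $1$ in the three cases.
\end{proof}

\subsection{Full OMP without Coefficient Conditions}

We first strengthen \cite[Theorem~1]{bagheri26} without changing the algorithm.

\begin{theorem}
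\label{thm:omp}
Suppose that some optimal update $\R^*$ is $K$-sparse and has rank $K$.
Then Full OMP with the sum rule returns an optimal update.
If $\R^*=\A$, so does Full OMP with the max rule.
\end{theorem}

\begin{proof}
Every residual is orthogonal to $\v_1\v_1^\top$.
For an unselected index $i$, its inner products with the triple are therefore $d_i$ and $d_i/2\pm z_i$, and the successive coefficients are $d_i,z_i,-z_i$.
The sum score is $|d_i|+2|z_i|$ and the max score is $\max(|d_i|,|d_i|/2+|z_i|)$, at every iteration.
By \eqref{eq:LS}, selecting $i$ changes $\tilde F$ by $\tau^2-e_i$.

Let $\cI$ be the support of $\R^*$ and $\E=\A-\R^*$.
Since $\R^*$ has rank $K$, its range is the whole span of $\v_1$ and $\{\v_i\}_{i\in\cI}$.
By Lemma~\ref{lem:threshold}(b), $\E$ annihilates this span, so $\R^*=\A_\cI$ and $\tilde F(\cI)=F^*$.
The same lemma gives
\begin{align*}
d_i^2+z_i^2&=\|\R^*\v_i\|_2^2\ge\tau^2, && i\in\cI,\\
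z_j=0,\quad|d_j|&=|\v_j^\top\E\v_j|\le\tau, && j\notin\cI .
\end{align*}

Let $\cI_+=\{i:e_i>\tau^2\}\subseteq\cI$.
Each $i\in\cI\setminus\cI_+$ has $z_i=0$ and $e_i=\tau^2$, so $\tilde F(\cI_+)=F^*$.
The sum score exceeds $\tau$ on $\cI_+$ and is at most $\tau$ elsewhere.
Thus the sum rule selects $\cI_+$ first, and each of these steps decreases $\tilde F$.
Later accepted steps do not increase $\tilde F$, so the output is optimal by \eqref{eq:tracked}.

If $\R^*=\A$, the max score is positive on $\cI$ and zero elsewhere.
The first $K-1$ steps select $\cI$ and none increases $\tilde F$, so the same conclusion holds.
\end{proof}

By Section~\ref{subsec:known}, the case $\R^*=\A$ is \cite[Theorem~1]{bagheri26} with all conditions on the coefficients, including \eqref{eq:old}, removed.
The hypothesis that rank equals sparsity, however, cannot be dropped for this algorithm.

\vspace{0.05in}
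\noindent\textbf{Concrete Example}:
Let $\tau=1$, $N\ge6$ and $\A=\frac12\sum_{i\ge2}\X_i$.
The non-zero eigenvalues of $\A$ are $\pm\frac12\sqrt{N-1}$, so the optimal update is $\A\in\cS_N$ and $F^*=2$.
Every energy equals $1/2$.
Full OMP therefore stops at once, with $F=(N-1)/2$.

\subsection{Ritz OMP Algorithm}

In the example, many weak cross terms together form one strong direction.
Ritz OMP keeps that direction explicitly.
Given $\v_1,\ldots,\v_B$, it has three steps.

\begin{enumerate}
\item \textit{Select strong triples.} Set
\begin{align}
\cT_0=\left\{2\le i\le B:\ \sqrt{d_i^2+z_i^2}>\tau/4\right\}.
\end{align}
\item \textit{Select dominant cross terms.} Let $\cJ=\{2,\ldots,N\}\setminus\cT_0$, and compute
\begin{align}
\r=\A\v_1-\alpha\v_1-\sum_{i\in\cT_0}z_i\v_i=\sum_{j\in\cJ}z_j\v_j .
\end{align}
With $\zeta=\|\r\|_2$, set
\begin{align}
\cT_1=\{j\in\cJ:\ j\le B,\ |z_j|>\zeta/4\}.
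\end{align}
\item \textit{Refit.} Let $\cU$ be the span of $\v_1$, $\r$ and $\{\v_i\}_{i\in\cT_0\cup\cT_1}$, and let $\Q$ project onto $\cU$. Return
\begin{align}
\hat\R=H_\tau(\Q\A\Q),\qquad\hat\Z=\W^{(1)}+\hat\R .
\end{align}
\end{enumerate}

Step 1 is greedy selection done in one pass, which is possible because the scores do not change between iterations.
Since $\sum_{j\in\cJ}z_j^2=\zeta^2$, we have $|\cT_1|\le15$.
Hence $\dim\cU\le|\cT_0|+17$, however large $B$ and $N$ are.

\begin{theorem}
\label{thm:main}
For every symmetric $\M$, every $\eta>0$ and every $1\le B\le N$, the output of Ritz OMP satisfies the following.
\begin{enumerate}
\item[(a)] $F(\hat\R)\le F(\R)$ for all $\R\in\cS_B$, and in particular for all linear combinations of atoms of $\cD_B$.
\item[(b)] Let $\R^*$ be any symmetric optimal update, and let $\delta=\min_{\R\in\cS_B}\|\R^*-\R\|_F$. Then
\begin{align}
f(\hat\Z)-f^*\le24\sqrt{2\eta}\,\delta+34\,\delta^2 .
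\label{eq:main}
\end{align}
\end{enumerate}
\end{theorem}

The distance $\delta$ concerns only the optimal update.
The discarded part $\A-\R^*$ does not enter \eqref{eq:main}, although its Frobenius norm may be of order $\tau\sqrt N$.

The two parts rest on the same idea.
A good solution can make essential use of at most one diagonal entry outside $\cT_0$.
Either the index of that entry is caught by $\cT_1$, or the direction $\r$ makes up for it.
Parts (a) and (b) are proved in Appendices~\ref{app:opt} and~\ref{app:stab}.

\begin{corollary}
\label{cor:exact}
If some optimal update lies in $\cS_B$, then $\hat\Z$ is a global minimizer of \eqref{eq:prox}.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(a) to that update.
\end{proof}

Thus Ritz OMP is exact on every input on which any method returning a combination of atoms of $\cD_B$ could be exact.
With a spectral gap, we also control the distance to the solution.

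\begin{corollary}
Under the hypothesis of Lemma~\ref{lem:threshold}(d), the minimizer $\Z^*$ of \eqref{eq:prox} is unique, and $\|\hat\Z-\Z^*\|_F^2\le(48\tau\delta+68\delta^2)/\gamma$.
\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:threshold}(d) with \eqref{eq:main} and $F=2f$.
\end{proof}

By Lemma~\ref{lem:threshold}(c), enlarging $\cU$ preserves all these guarantees.
For instance, suppose that $\A$ is $K$-sparse in $\cD_B$, and include the $K-1$ indices of largest energy.
Then $\Q\A\Q=\A$, and the output is exact for \textit{every} $\eta$.

\subsection{Complexity}

Let $k=\dim\cU$.
The algorithm uses at most $B+1$ products with $\A$, namely $\A\v_1,\ldots,\A\v_B$ and $\A\r$, and one eigen-decomposition of order $k$, which we count as $\cO(k^3)$.
If $\A$ has $m$ non-zero entries and $\hat\R$ is returned in factored form, the cost is $\cO(B(m+N)+Nk^2)$.
This is linear in $N$ for sparse graphs and fixed $B$.

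The dimension $k$ adapts to the input.
Let $\R_0$ be any $K$-sparse matrix, with support $\cI$.
For $i\ge2$ outside $\cI$ we have $\R_0\v_i=\0$, so $d_i^2+z_i^2\le\|(\A-\R_0)\v_i\|_2^2$. Therefore
\begin{align}
k\le K+16+16\,\|\A-\R_0\|_F^2/\tau^2 ,
\end{align}
and $k\le K+16$ whenever $\|\A-\R_0\|_2\le\tau/4$.
In the setting of \cite[Theorem~1]{bagheri26}, $\A=\R_0$, so $\cU$ lies in the span of $\v_1$ and $\{\v_i\}_{i\in\cI}$, and $k\le K$.

\section{Lower Bounds}
\label{sec:lower}

\subsection{Updates Confined to the Span}

The output $\hat\R$ need not be a combination of atoms.
The next theorem shows that this freedom is needed.

\begin{theorem}
\label{thm:hard}
\begin{enumerate}
\item[(a)] Deciding whether $\min_{\R\in\cS_N}F(\R)\le\theta$ is NP-hard. This holds for $\eta=1/2$ and rational $\W^{(1)}$, $\v_i$, $\M$ and $\theta$, even when $\A\in\cS_N$.
\item[(b)] For $N\ge4$, there are inputs whose optimal update is arbitrarily close to $\cS_N$ and has $f^*=\eta$, while every update in $\cS_N$ has $f\ge3\eta$.
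\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:hard}.
A method confined to the span therefore cannot achieve Theorem~\ref{thm:main}(a) in polynomial time unless $\mathrm{P}=\mathrm{NP}$.
It cannot achieve Theorem~\ref{thm:main}(b) at any cost.

\subsection{Order of the Excess Objective}

Both terms in \eqref{eq:main} are needed, even for methods whose output is unrestricted.

\begin{theorem}
\label{thm:lower}
Let $q\ge1$, $N\ge2q+2$, $1\le B\le N$ and $\delta_0>0$.
Consider a deterministic algorithm that knows $\W^{(1)}$ and $\eta$, and accesses $\M$ through at most $q$ adaptive matrix-vector products.
There is a symmetric $\M$, whose optimal update is unique and within distance $\delta_0$ of $\cS_B$, on which its output $\Z$ satisfies
\begin{align}
f(\Z)-f^*\ge10^{-2q-4}\left(\sqrt{2\eta}\,\delta_0+\delta_0^2\right).
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.
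Taking $q=B+1$ shows that, for fixed $B$ and $N\ge2B+4$, Ritz OMP attains the best worst-case order at every scale of $\delta$.
The constant decays with $q$, and we do not claim that this dependence is tight.

\section{Conclusion}
\label{sec:conclude}

We revisited the dictionary-based evaluation of the proximal mapping for low-rank graph updates.
The original OMP algorithm is optimal without conditions on the coefficients, but it can fail badly when rank and sparsity differ.
A Rayleigh--Ritz refit with at most $16$ extra directions removes this restriction.
It matches the best combination of atoms on every input, is exact whenever such a combination is, and has an excess of order $\sqrt\eta\,\delta+\delta^2$ in general.
These results concern one proximal step in exact arithmetic.
They do not address the convergence of the surrounding alternating scheme, or the size of $\delta$ on measured data.

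\appendices

\section{Proof of Optimality}
\label{app:opt}

Dividing $\A$ and $\R$ by $\tau$ divides $F$ by $\tau^2$ and leaves $\cU$ unchanged.
We therefore take $\tau=1$ in all appendices.
By the definition of $\cT_0$,
\begin{align}
d_j^2+z_j^2\le\tfrac1{16},\quad e_j\le\tfrac18\qquad\text{for } j\in\cJ,\ j\le B.
\label{eq:weak}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
$F$ is lower semicontinuous and coercive, so it has a minimizer $\R$ on $\cS_B$.
Write $\R$ as in \eqref{eq:arrow}, with diagonal support $\cI\subseteq\{2,\ldots,B\}$.
Set $\cI_0=\cI\cap\cT_0$ and $\ell=|\cI\setminus\cT_0|$.
By Lemma~\ref{lem:threshold}(c), it suffices to find a symmetric $\R'$ with range in $\cU$ and $F(\R')\le F(\R)$.

\textit{Case 1: $y_j\ne0$ for some $j\notin\cI$.}
By Lemma~\ref{lem:rank}, $\Gamma(\R)=|\cI|+2$. Take
\begin{align*}
\R'=\alpha\v_1\v_1^\top+\sum_{i=2}^N z_i\X_i+\sum_{i\in\cI_0}d_i\v_i\v_i^\top .
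\end{align*}
Its range lies in the span of $\v_1$, $\A\v_1$ and $\{\v_i\}_{i\in\cI_0}$, which is contained in $\cU$.
Its rank is at most $|\cI_0|+2=\Gamma(\R)-\ell$.
Comparing errors entry by entry in the eigenbasis gives
\begin{align*}
F(\R')-F(\R)\le\sum_{i\in\cI\setminus\cT_0}d_i^2-\ell\le0 .
\end{align*}

In the remaining cases, $y_j=0$ for all $j\notin\cI$.
Then $\R$ is a combination of $\v_1\v_1^\top$ and the triples in $\cI$, and $\Gamma(\R)\ge|\cI|$.
By \eqref{eq:LS} and \eqref{eq:weak},
\begin{align}
F(\R)\ge\|\A-\A_{\cI_0}\|_F^2+|\cI_0|+\tfrac78\ell .
\label{eq:lowerR}
\end{align}

\textit{Case 2: $\cI\subseteq\cT_0\cup\cT_1$.} Take $\R'=\R$.

\textit{Case 3: $\ell\ge2$.} Take $\R'=\A_{\cI_0}$. Its rank is at most $|\cI_0|+1$, so \eqref{eq:lowerR} gives $F(\R')\le F(\R)$.

\textit{Case 4: $\cI\setminus\cT_0=\{j\}$ and $j\notin\cT_1$.}
Here $\zeta\ge4|z_j|$.
Write $x=x_j\ne0$, $y=y_j$ and $\rho^2=x^2+y^2$.
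We first draw two consequences from the minimality of $\R$ on $\cS_B$.

Replacing $(x,y)$ by $(t^2x,ty)$ with $t\ne0$ preserves the rank, by Lemma~\ref{lem:rank}.
So $(t^2x-d_j)^2+2(ty-z_j)^2$ is stationary at $t=1$, which means
\begin{align}
\rho^2=xd_j+yz_j .
\label{eq:stat}
\end{align}

Next, let $\C=(y\v_1+x\v_j)(y\v_1+x\v_j)^\top/x\in\cS_B$.
By Lemma~\ref{lem:rank}, $\Gamma(\R-\C)=\Gamma(\R)-1$.
Hence $\Gamma(\R+t\C)\le\Gamma(\R)$ for all $t$, and minimality forces $\langle\A-\R,\C\rangle=0$.
It follows that $0\le F(\R-\C)-F(\R)=\|\C\|_F^2-1$.
Since $\|\C\|_F=\rho^2/|x|$, we get $\rho^2\ge|x|$.
With \eqref{eq:stat} and $|d_j|\le1/4$, this gives
\begin{align}
yz_j\ge\tfrac34|x|>0 .
\label{eq:yz}
\end{align}

In particular, $y\ne0$ and $\zeta>0$.
Let $\b=\mathrm{sign}(y)\,\r/\zeta$ and $d_\b=\b^\top\A\b$.
The unit vector $\b$ lies in $\cU$, is orthogonal to $\v_1$ and $\{\v_i\}_{i\in\cT_0}$, and satisfies $y\,\b^\top\A\v_1=|y|\zeta$.

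If $|d_\b|>2$, take $\R'=\A_{\cI_0}+d_\b\b\b^\top$. By \eqref{eq:lowerR},
\begin{align*}
F(\R')\le\|\A-\A_{\cI_0}\|_F^2-d_\b^2+|\cI_0|+2<F(\R).
\end{align*}

If $|d_\b|\le2$, let $\R'$ be obtained from $\R$ by replacing $\v_j$ with $\b$ in \eqref{eq:arrow}.
The two matrices have the same entries with respect to two orthonormal families, and hence the same rank and Frobenius norm. Thus
\begin{align*}
F(\R)-F(\R')&=2\langle\A,\R'-\R\rangle\\
&=4\left(|y|\zeta-yz_j\right)+2x(d_\b-d_j)\\
&\stackrel{(a)}{\ge}12\,yz_j-\tfrac92|x|\ \stackrel{(b)}{>}\ 0,
\end{align*}
where $(a)$ uses $\zeta\ge4|z_j|$ and $|d_\b-d_j|\le9/4$, and $(b)$ uses \eqref{eq:yz}.
In both subcases the range of $\R'$ lies in $\cU$.
\end{proof}

\section{Proof of Stability}
\label{app:stab}

We prove Theorem~\ref{thm:main}(b).
Write $\R=\R^*$ and $\E=\A-\R$, and let $\P$ project onto the range of $\R$.
By Lemma~\ref{lem:threshold}(b), $\R\E=\E\R=\0$, $\|\E\|_2\le1$, and the non-zero eigenvalues of $\R$ have magnitude at least $1$.
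The last fact implies
\begin{align}
\|\P\u\|_2^2\le\|\R\u\|_2^2,\quad|\u^\top\R\u|\le\|\R\u\|_2^2,\quad\forall\u .
\label{eq:big}
\end{align}

The first lemma reduces the problem to bounding the part of $\R$ that $\cU$ misses.

\begin{lemma}
\label{lem:excess}
$F(\hat\R)-F^*\le4\|\Q^\perp\R\|_F^2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:threshold}(c) and $\Gamma(\Q\R\Q)\le\Gamma(\R)$,
\begin{align*}
F(\hat\R)-F^*\le\|\R-\Q\R\Q\|_F^2+2\langle\E,\R-\Q\R\Q\rangle .
\end{align*}
The decomposition $\R-\Q\R\Q=\Q^\perp\R+\Q\R\Q^\perp$ is orthogonal, so the first term is at most $2\|\Q^\perp\R\|_F^2$.
Also $\R-\Q\R\Q=\Q^\perp\R+\R\Q^\perp-\Q^\perp\R\Q^\perp$, and $\E$ is orthogonal to the first two summands because $\R\E=\E\R=\0$.
With an eigen-decomposition $\R=\sum_l\lambda_l\u_l\u_l^\top$,
\begin{align*}
|\langle\E,\Q^\perp\R\Q^\perp\rangle|&\le\sum_l|\lambda_l|\,\|\Q^\perp\u_l\|_2^2\\
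&\le\sum_l\lambda_l^2\,\|\Q^\perp\u_l\|_2^2=\|\Q^\perp\R\|_F^2 .\qedhere
\end{align*}
\end{proof}

Write the orthogonal projection of $\R$ on $\cS_B$ as in \eqref{eq:arrow}, and denote the remainder by $\bDelta$.
Then $\bDelta$ is symmetric, $\bDelta\v_1=\0$, and $\v_i^\top\bDelta\v_i=0$ for $i\le B$.
For $i\ge2$,
\begin{align}
\R\v_i=y_i\v_1+x_i\v_i+\bDelta\v_i ,
\label{eq:col}
\end{align}
and the three terms are orthogonal.
Let $\delta_i=\|\bDelta\v_i\|_2$, so that $\sum_i\delta_i^2=\delta^2$.
Define $\n=\P^\perp\v_1$ and $p=\|\n\|_2$.
Since $\E\v_1=\E\n$, we have $\|\E\v_1\|_2\le p$.

Call $j\in\cJ$ \textit{exceptional} if $|x_j|>4\delta_j$.
Such an index has $x_j\neq 0$, so $j\le B$ and \eqref{eq:weak} applies.

\begin{lemma}
\label{lem:exc}
At most one index is exceptional.
If $j$ is exceptional, then $|x_j|\le\frac56p$ and $|z_j|\ge0.42\,p$.
\end{lemma}

\begin{proof}
Let $j$ be exceptional, and write $x=x_j$, $y=y_j$, $\rho=\sqrt{x^2+y^2}$.
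Expanding $(\R\v_j)^\top\E\v_j=0$ with \eqref{eq:col} gives
\begin{align*}
y(z_j-y)+x(d_j-x)+(\bDelta\v_j)^\top\E\v_j=0 .
\end{align*}
The last term has magnitude at most $\delta_j<|x|/4$, so
\begin{align}
\rho^2\le xd_j+yz_j+|x|/4 .
\label{eq:stat2}
\end{align}
By Cauchy--Schwarz and \eqref{eq:weak}, the right-hand side is at most $\rho/2$. Hence $\rho\le1/2$, and
\begin{align}
\|\R\v_j\|_2^2=\rho^2+\delta_j^2\le\tfrac{17}{16}\rho^2\le\tfrac{17}{64}.
\label{eq:colnorm}
\end{align}
By \eqref{eq:big}, $\|\P^\perp\v_j\|_2^2\ge47/64$.

Applying $\P^\perp$ to \eqref{eq:col} gives
\begin{align}
\P^\perp\v_j=-(y/x)\,\n-\P^\perp\bDelta\v_j/x ,
\label{eq:line}
\end{align}
where the last term has norm below $1/4$.
Therefore $|y|\,p/|x|\ge\sqrt{47}/8-1/4>3/5$.
It follows that $p>0$, $y\ne0$, and $|x|\le\frac53|y|p\le\frac56p$.

Equation \eqref{eq:line} also shows that $\P^\perp\v_j$ is within $1/4$ of the line spanned by $\n$. Thus
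\begin{align*}
(\v_j^\top\n/p)^2=\left((\P^\perp\v_j)^\top\n/p\right)^2\ge\tfrac{47}{64}-\tfrac1{16}>\tfrac12 .
\end{align*}
A unit vector has at most one coordinate whose square exceeds $1/2$, so $j$ is unique.

Finally, \eqref{eq:big} and \eqref{eq:colnorm} give $|x|\le\frac{17}{16}\rho^2$.
By \eqref{eq:stat2} and $|d_j|\le1/4$,
\begin{align*}
|y|\,|z_j|\ge\rho^2-|x|/2\ge\tfrac{15}{34}|x| .
\end{align*}
By \eqref{eq:line}, $|y|\,p\le\|x\v_j+\bDelta\v_j\|_2\le\frac{\sqrt{17}}4|x|$.
Dividing, $|z_j|/p\ge60/(34\sqrt{17})>0.42$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\cJ'$ be the set of non-exceptional indices in $\cJ$, and let $\bPi$ project onto the span of $\{\v_i\}_{i\in\cJ'}$.
By \eqref{eq:col},
\begin{align*}
\bPi\R=\y\v_1^\top+\S,\qquad \S=\sum_{i\in\cJ'}\v_i(x_i\v_i+\bDelta\v_i)^\top,
\end{align*}
where $\y=\bPi\R\v_1$.
We have $\S\v_1=\0$ and $\|\S\|_F^2\le17\sum_{i\in\cJ'}\delta_i^2$.
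From $\R\P^\perp=\0$ we get $\y\n^\top=-\S\P^\perp$, and so
\begin{align}
p\,\|\y\|_2\le\sqrt{17}\,\delta .
\label{eq:product}
\end{align}
Since $\A\v_1\in\cU$, we also have
\begin{align}
\|\Q^\perp\R\v_1\|_2=\|\Q^\perp\E\v_1\|_2\le p .
\label{eq:first}
\end{align}

\textit{Case 1: no index is exceptional, or the exceptional index is in $\cT_1$.}
Then $\cU$ contains every $\v_i$ with $i\notin\cJ'$, so $\Q^\perp=\Q^\perp\bPi$.
Hence $\|\Q^\perp\R\v_1\|_2\le\|\y\|_2$.
Together with \eqref{eq:first} and \eqref{eq:product}, this yields
\begin{align*}
\|\Q^\perp\R\|_F^2&=\|\Q^\perp\R\v_1\|_2^2+\|\Q^\perp\S\|_F^2\\
&\le p\,\|\y\|_2+17\delta^2\le\sqrt{17}\,\delta+17\delta^2 .
\end{align*}

\textit{Case 2: the exceptional index $j$ is not in $\cT_1$.}
Then $\zeta\ge4|z_j|$, and Lemma~\ref{lem:exc} gives
\begin{align*}
\|\bPi\A\v_1\|_2=\sqrt{\zeta^2-z_j^2}\ge\sqrt{15}\,|z_j|\ge1.6\,p .
\end{align*}
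Since $\y=\bPi\A\v_1-\bPi\E\v_1$, we obtain $\|\y\|_2\ge0.6\,p$.
By \eqref{eq:product}, $p^2\le7\delta$.
Now $\Q^\perp=\Q^\perp(\bPi+\v_j\v_j^\top)$, so
\begin{align*}
\|\Q^\perp\R\|_F^2&\le\|\Q^\perp\R\v_1\|_2^2+\|\S\|_F^2+x_j^2+\delta_j^2\\
&\le\left(1+\tfrac{25}{36}\right)p^2+17\delta^2\le12\delta+17\delta^2 .
\end{align*}

In both cases, Lemma~\ref{lem:excess} gives $F(\hat\R)-F^*\le48\delta+68\delta^2$.
Halving and restoring $\tau$ proves \eqref{eq:main}.
\end{proof}

\section{Proof of Hardness}
\label{app:hard}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
Subset Sum asks whether some subset of given positive integers sums to an integer $t$. It is NP-complete \cite{garey79}.
Pad the integers with zeros to obtain $s_2,\ldots,s_N$ with $N=4^h$.
Let $\W^{(1)}$ be the adjacency matrix of the $2h$-dimensional hypercube in which edges in direction $l$ have weight $2^l$.
Its eigenvalues $\sum_l\pm2^l$ are distinct, and its unit eigenvectors have the rational entries $\pm2^{-h}$.

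Set $n=N-1$, $L=2\sum_is_i\ge2$ and $\omega_i=s_i/L$, so that $\sum_i\omega_i=1/2$.
Define $\A\in\cS_N$ by
\begin{align*}
\alpha=t/L,\quad d_i=\sqrt{1+\omega_i^2}-\omega_i,\quad z_i=\sqrt{\omega_id_i}.
\end{align*}
Then $1/2\le d_i\le1$, $z_i^2/d_i=\omega_i$, $e_i=1$ and $d_i^2\ge1-2\omega_i$.

If $\sum_{i\in\cI}s_i=t$ for some $\cI$, then $\Gamma(\A_\cI)=|\cI|$ by Lemma~\ref{lem:rank}, and $F(\A_\cI)=n$.

Suppose instead that no subset sums to $t$.
Let $\R\in\cS_N$ have diagonal support $\cI$.
If $y_j\ne0$ for some $j\notin\cI$, then
\begin{align*}
F(\R)\ge|\cI|+2+\sum_{i\ge2,\,i\notin\cI}d_i^2\ge n+1 .
\end{align*}
Otherwise,
\begin{align*}
F(\R)=n-|\cI|+\|\A_\cI-\R\|_F^2+\Gamma(\R),
\end{align*}
which is at least $n+1$ unless $\Gamma(\R)=|\cI|$.
In that last case, $\R$ is singular on the span of $\v_1$ and $\{\v_i\}_{i\in\cI}$.
On this span $\A_\cI$ has the inverse
\begin{align*}
\sum_{i\in\cI}\frac{\v_i\v_i^\top}{d_i}+\frac{\w\w^\top}{\alpha-\sum_{i\in\cI}\omega_i},\quad\w=\v_1-\sum_{i\in\cI}\frac{z_i}{d_i}\v_i .
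\end{align*}
Here $\|\w\|_2^2=1+\sum_{i\in\cI}\omega_i/d_i\le2$ and $|\alpha-\sum_{i\in\cI}\omega_i|\ge1/L$.
The inverse thus has norm at most $2+2L\le3L$, so $\|\A_\cI-\R\|_F\ge1/(3L)$.
In all cases $F(\R)\ge n+1/(9L^2)$.

It remains to make the input rational.
For each $\R$, $\sqrt{F(\R)}$ is $1$-Lipschitz in $\A$ with respect to the Frobenius norm, and so is its minimum over $\cS_N$.
The bounds on this minimum for the two answers differ by at least $1/(18L^2\sqrt N)$.
Rounding $d_i$ and $z_i$ to $\cO(\log(NL))$ bits preserves half of this gap.
We choose $\theta$ as the square of a rational number of that precision inside the remaining gap.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
For $t\ge2$, let $\A=\u\u^\top$ with $\u=t^2\v_1+\v_2+t^{-1}(\v_3+\v_4)$.
The optimal update is $\A$, with $F^*=1$.
Its squared distance to $\cS_N$ is $4t^{-2}+2t^{-4}$, which tends to $0$.

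Suppose that $\R\in\cS_N$, with diagonal support $\cI$, has $F(\R)<3$.
Since $z_2,z_3,z_4\ge2$, the coefficients $y_2,y_3,y_4$ are all non-zero.
Since $|\cI|\le\Gamma(\R)\le2$, one of these three indices lies outside $\cI$.
Lemma~\ref{lem:rank} then gives $\Gamma(\R)=|\cI|+2$, so $\cI=\emptyset$.
But then $F(\R)\ge2+d_2^2=3$, a contradiction.
\end{proof}

\section{Proof of the Query Lower Bound}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\W^{(1)}$ is known, a product with $\M$ is equivalent to one with $\A$.
We may assume that exactly $q$ queries $\bxi_1,\ldots,\bxi_q$ are made.
We construct two inputs $\A_\pm$ that give the same answers, and hence the same output update $\R'$.

\textit{Case 1: $\delta_0\ge2$.}
Answer every query with $\0$.
Choose a unit vector $\w$ orthogonal to all queries, and set $\A_\pm=\pm\delta_0\w\w^\top$.
By Lemma~\ref{lem:threshold}(d), the unique optimal update is $\A_\pm$.
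It has $F^*=1$ and lies within $\delta_0$ of $\0\in\cS_B$.
For one of the signs, $\|\A_\pm-\R'\|_F\ge\delta_0$. For that input,
\begin{align*}
f(\Z)-f^*\ge\tfrac12(\delta_0^2-1)\ge\tfrac14(\delta_0+\delta_0^2).
\end{align*}

\textit{Case 2: $\delta_0<2$.}
Let $s=\sqrt{\delta_0/32}\le1/4$.
For orthonormal vectors $\u_0=\v_1,\u_1,\ldots,\u_{q+1}$, define
\begin{align*}
\A_+&=2\u_0\u_0^\top+s(\u_0\u_1^\top+\u_1\u_0^\top)+\T,\\
\T&=\frac14\sum_{l=1}^{q}(\u_l\u_{l+1}^\top+\u_{l+1}\u_l^\top).
\end{align*}
When query $\bxi_k$ arrives, choose $\u_k$ orthogonal to $\u_0,\ldots,\u_{k-1}$ and $\bxi_1,\ldots,\bxi_k$.
At the end, choose $\u_{q+1}$ orthogonal to all earlier vectors and all queries.
This is possible because $N\ge2q+2$.
The answer $\A_+\bxi_k=\sum_{l<k}(\u_l^\top\bxi_k)\A_+\u_l$ involves only $\u_0,\ldots,\u_k$, so it can be given at time $k$.
Let $\A_-$ be obtained by replacing $\u_{q+1}$ with $-\u_{q+1}$.
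It gives the same answers.

In the basis $\{\u_l\}$, the matrix $\A_+-2\u_0\u_0^\top$ is non-negative with row sums at most $1/2$, so its norm is at most $1/2$.
By Weyl's inequality, $\A_+$ has one eigenvalue $\lambda$ outside $[-1/2,1/2]$, and $2=\u_0^\top\A_+\u_0\le\lambda\le5/2$.
Thus Lemma~\ref{lem:threshold}(d) applies with $\gamma=3/4$, and the unique optimal update is $\R_+=\lambda\w\w^\top$.
By the Perron--Frobenius theorem, we may take the unit vector $\w=\sum_lw_l\u_l$ with all $w_l\ge0$.
The optimal update $\R_-$ for $\A_-$ is obtained by flipping the sign of $\u_{q+1}$.

Let $\w'=\w-w_0\u_0$.
The eigenvector equation gives $(\lambda\I-\T)\w'=sw_0\u_1$.
Since $\|\T\|_2\le1/2$, we get $\|\w'\|_2\le2s/3$ and $w_0^2\ge1/2$.
As $\R_+-\lambda\w'\w'^\top\in\cS_1\subseteq\cS_B$, the distance from $\R_+$ to $\cS_B$ is at most $\lambda\|\w'\|_2^2\le2s^2\le\delta_0$.
The same holds for $\R_-$.

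The eigenvector equation also gives $\lambda w_1\ge sw_0$, and $w_{l+1}\ge w_l/(4\lambda)\ge w_l/10$ for $1\le l\le q$. Therefore
\begin{align*}
\|\R_+-\R_-\|_F&\ge\u_0^\top(\R_+-\R_-)\u_{q+1}\\
&=2\lambda w_0w_{q+1}\ge10^{-q}s .
\end{align*}
For one of the signs, $\|\R'-\R_\pm\|_F\ge10^{-q}s/2$.
For that input, Lemma~\ref{lem:threshold}(d) and $\delta_0\ge(\delta_0+\delta_0^2)/3$ give
\begin{align*}
f(\Z)-f^*\ge\frac3{32}\,10^{-2q}s^2\ge\frac{10^{-2q}}{1024}\,(\delta_0+\delta_0^2).
\end{align*}
Both cases imply the stated bound.
\end{proof}

\end{document}
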